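# The Optimal Trade-off Between Training and Calibration Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets that stay reliable under covariate shift are usually built by training on one part of the data and calibrating on the other, as in weighted conformal risk control (W-CRC). We determine how much data must be withheld from training, up to constant factors, for every known shift and over all reliable methods, whether or not they split the data. The minimax excess set size over an oracle-calibrated learner is given by a scalar equation. It involves only the likelihood ratio, the number $n$ of data points, the number $k$ withheld, and a bound $K$ on the information that the learner extracts from its data. For likelihood ratios bounded by $\bar W$, the worst-case excess is of order $n_{\rm eff}^{-1/2}$, where
$$n_{\rm eff}=\max\Big\{1,\ k/\bar W,\ n/(K\bar W),\ \min\{k,\sqrt{n/\bar W}\}\Big\}.$$
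The last term shows that the first $\sqrt{n/\bar W}$ calibration points need not be discounted by the shift at all. The limit is attained with one model fit, by a covariate-dependent split that leaves the training set nearly i.i.d. The converse shows that no form of retraining or data reuse does better.

## I. Introduction

Predictive models are often deployed on inputs whose distribution differs from the one seen during data collection. A cellular operator, for instance, may train a localization model under one pattern of base station activity and need uncertainty regions under another [1]. When the likelihood ratio of the inputs is known, *weighted conformal risk control* (W-CRC) provides such regions with a guaranteed risk [2], [3]. It does so by withholding calibration data from training.

Zecchin, Hellström, Park, Shamai and Simeone [1] bounded the size of the W-CRC sets in terms of the generalization of the learner, the amount of calibration data and the extent of the shift. Their bound suggests that a stronger shift calls for more calibration data. An upper bound for one method cannot tell whether this cost is necessary. The goal of this work is to find the best trade-off available to *any* reliable method.

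Without a shift, the expected set size was studied in [4], [5], and the best ratio for a uniform split in [6]. Under a shift, lower bounds of order $\sqrt{(1+\chi^2)/k}$, where $\chi^2$ is the divergence between the input distributions, are known for calibrating a fixed score on $k$ i.i.d. points [7], [8]. An optimal rule is known when the conditional density is given [9]. These optimality results take the calibration set as given. Calibration on training data is possible under PAC-Bayes or privacy constraints [10], [11], while [12], [13] give limits for black-box evaluation and cross-validation. We are not aware of an earlier characterization under covariate shift that covers the choice of the split and the reuse of training data.

Several of our tools are borrowed. The scheme combines mutual information bounds [14], [15] with unequal-probability sampling [16]. Rejection sampling within a given calibration set appears in [17], and sample amplification [18] also exploits the fact that about $\sqrt n$ changes to a sample can go unnoticed. The converse adapts the detection boundary for very sparse mixtures [19], [20].

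Section II defines the problem. Section III presents the scheme and the matching converse, and Section IV gives examples. All proofs are in the Appendix.

## II. Problem Definition

### A. Setting

The data set $\mathcal D$ consists of $n$ i.i.d. pairs $Z_i=(X_i,Y_i)\sim P=P_XP_{Y|X}$. The test pair follows $P'=P'_XP_{Y|X}$. The conditional distribution $P_{Y|X}$ is unknown and arbitrary. The marginals are known, and the likelihood ratio $w=dP'_X/dP_X$ exists but may be unbounded. For functions of one data point, $\mathbb E$ and $\mathbb E'$ denote averages under $P$ and $P'$.

The label space $\mathcal Y$ carries a measure $|\cdot|$, normalized so that $|\mathcal Y|=1$. We use the same class of losses as [1].

**Assumption 1.** The loss $\mathcal L(B,y)\in[0,1]$ is non-increasing in the set $B\subseteq\mathcal Y$, and $\mathcal L(\mathcal Y,y)=0$.

An example is the miscoverage loss $\mathbb 1\{y\notin B\}$. The *risk* and the *inefficiency* of a set predictor $\Gamma$ are
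$$\mathcal L(\Gamma)=\mathbb E'[\mathcal L(\Gamma(X),Y)],\qquad \Lambda(\Gamma)=\mathbb E'[|\Gamma(X)|].$$
Both averages include any randomization used at test time.

### B. Training

Fix $1\le k<n$ and let $m=n-k$. A learner maps a training set $\mathcal D_{\rm tr}$ of $m$ points to a distribution $Q(\theta|\mathcal D_{\rm tr})$ over models. Each model has a non-conformity score $R_\theta(x,y)\in[0,1]$ and prediction sets
$$\Gamma_\theta(x,\lambda)=\{y:R_\theta(x,y)\le\lambda\},\qquad\lambda\in[0,1].$$
Let $\mathcal L_Q(\lambda)$ and $\Lambda_Q(\lambda)$ be their risk and inefficiency when $\theta\sim Q(\theta|\mathcal D_{\rm tr})$. We quantify generalization through mutual information, measured in nats.

**Assumption 2.** For a given $K\in[1,\infty]$, we have $I(\theta;\mathcal D_{\rm tr})\le K$ for every distribution of $\mathcal D_{\rm tr}$.

The value $K=\infty$ allows *every* learner. A finite $K$ covers classes of at most $e^K$ models and $(K/m)$-differentially private learners. It also covers Gibbs posteriors with inverse temperature $K$ and empirical loss in $[0,1]$.

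A *task* is a label space, loss, score and learner satisfying Assumptions 1 and 2. Its benchmark is the inefficiency of the trained model when an oracle that knows $P'$ sets the threshold:
$$\Lambda^*(\mathcal D_{\rm tr})=\inf\{\Lambda_Q(\lambda):\mathcal L_Q(\lambda)\le\alpha\}.$$
Here $\alpha\in(0,1)$ is the target risk.

### C. Calibration Schemes

A *scheme* is any randomized map that, given $\mathcal D$, designates $m$ points as $\mathcal D_{\rm tr}$ and outputs a set predictor $\hat\Gamma$. The designated points fix the benchmark and place no restriction on $\hat\Gamma$. The scheme may retrain many times, train on all $n$ points, or replace the learner. Full conformal and cross-validation methods are included by designating the first $m$ points.

A scheme is *$\alpha$-reliable* if $\mathbb E[\mathcal L(\hat\Gamma)]\le\alpha$ for every $P_{Y|X}$. It is *$\delta$-faithful* if, for every $P_{Y|X}$, the law of $\mathcal D_{\rm tr}$ is within total variation distance $\delta$ of $P^{\otimes m}$. Faithfulness keeps the benchmark meaningful: any high-probability guarantee for the learner remains true, with its failure probability increased by at most $\delta$. A uniform split is $0$-faithful.

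The quantity of interest is the *minimax excess inefficiency*
$$\mathcal E_\delta=\sup_{\rm task}\ \inf_{\rm scheme}\ \sup_{P_{Y|X}}\ \mathbb E\big[\Lambda(\hat\Gamma)-\Lambda^*(\mathcal D_{\rm tr})\big],\tag{1}$$
where the infimum is over $\alpha$-reliable, $\delta$-faithful schemes. The shift $(P_X,P'_X)$ is held fixed in (1).

## III. Minimax Excess Inefficiency

### A. The Critical Accuracy

Let $N=\max\{k,n/K\}$. For $\varepsilon>0$, define
$$a_\varepsilon(x)=\min\left\{1,\ \frac{w(x)}{N\varepsilon},\ \max\Big\{\frac1{\sqrt k},\Big(\frac{w(x)}{n\varepsilon}\Big)^{1/3}\Big\}\right\}.\tag{2}$$
The function $\varepsilon\mapsto\mathbb E'[a_\varepsilon]$ is continuous, non-increasing, at most $1$, and tends to $1$ as $\varepsilon\downarrow0$. Hence there is a unique $\varepsilon_*\in(0,1]$ with
$$\varepsilon_*=\mathbb E'[a_{\varepsilon_*}(X)].\tag{3}$$
We write $a=a_{\varepsilon_*}$. The proofs show that, up to a constant, $a(x)$ is the change in conditional risk at $x$ that can be hidden from every scheme.

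### B. The Tilted Split

Let $\mathcal X_0=\{a=1\}$ and $\mathcal X_1=\{a=w/(N\varepsilon_*)<1\}$, and let $\mathcal X_2$ contain the remaining inputs. Set $\mathcal X_{\rm re}=\mathcal X_1$ if $N>k$, and $\mathcal X_{\rm re}=\emptyset$ otherwise. Set $\mathcal X_{\rm ho}=(\mathcal X_1\cup\mathcal X_2)\setminus\mathcal X_{\rm re}$. The scheme reuses training data on $\mathcal X_{\rm re}$, uses held-out data on $\mathcal X_{\rm ho}$, and covers $\mathcal X_0$ by a safety margin.

*1) Split.* For $\delta\in(0,1]$, define
$$h=\min\Big\{\frac{\sqrt k\,w}{\varepsilon_*},\ n^{1/3}\Big(\frac w{\varepsilon_*}\Big)^{2/3}\Big\}\mathbb 1_{\mathcal X_2},\qquad \pi=\frac{\delta(k+h)}{4n},\qquad\pi_0=\mathbb E[\pi].$$
Mark each point independently with probability $\pi(X_i)$, and let $J$ be the number of marks. The first $\min\{J,k\}$ marked points form $\mathcal D_{\rm cal}$. The first $m$ of the other points form $\mathcal D_{\rm tr}$, on which the learner is run once.

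*2) Estimate.* For a function $f$ of a data point, let
$$\hat{\mathbb E}[f]=\frac1n\sum_{Z\in\mathcal D}(w\mathbb 1_{\mathcal X_{\rm re}}f)(Z)+\frac1{|\mathcal D_{\rm cal}|}\sum_{Z\in\mathcal D_{\rm cal}}\Big(\frac{\pi_0w}{\pi}\mathbb 1_{\mathcal X_{\rm ho}}f\Big)(Z).\tag{4}$$
The second term is zero if $\mathcal D_{\rm cal}$ is empty. Apply (4) to the $Q$-averages of $\mathcal L(\Gamma_\theta(x,\lambda),y)$ and $|\Gamma_\theta(x,\lambda)|$ to obtain $\hat{\mathcal L}(\lambda)$ and $\hat\Lambda(\lambda)$.

*3) Calibrate.* Let $\tau=22\varepsilon_*/\sqrt\delta$. If $\tau\ge\alpha$, output $\mathcal Y$. Otherwise, choose rational $\lambda,p\in[0,1]$ that minimize $\hat\Lambda(\lambda)+p$ to within $\tau$, subject to
$$(1-p)\hat{\mathcal L}(\lambda)\le\alpha-\tau.\tag{5}$$
At test time, return $\mathcal Y$ with probability $p$, and otherwise return $\Gamma_\theta(x,\lambda)$ with $\theta\sim Q(\theta|\mathcal D_{\rm tr})$.

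The scheme uses the marginals only through $w$ and the distribution of the scalar $w(X)$.

### C. Main Result

**Theorem 1.** *Let $P'_X\ll P_X$, $1\le k<n$, $K\in[1,\infty]$ and $\alpha\in(0,1)$ be arbitrary.*

*(a) For every task and every $\delta\in(0,1]$, the tilted split is $\alpha$-reliable and $\delta$-faithful. For every $P_{Y|X}$, it satisfies*
$$\mathbb E\big[(\Lambda(\hat\Gamma)-\Lambda^*(\mathcal D_{\rm tr}))_+\big]\le\frac{110}{\alpha\sqrt\delta}\,\varepsilon_*.$$

*(b) For every $\delta\in[0,1)$, there is a task on which every $\alpha$-reliable, $\delta$-faithful scheme has*
$$\mathbb E\big[\Lambda(\hat\Gamma)-\Lambda^*(\mathcal D_{\rm tr})\big]\ge c\,\varepsilon_*$$
*for some $P_{Y|X}$. The constant $c>0$ depends only on $\alpha$ and $\delta$.*

*(c) If the difference in (b) is replaced by its positive part, as in (a), the task can be chosen to have the miscoverage loss.*

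*In particular, $\mathcal E_\delta\asymp\varepsilon_*$ for every $\delta\in(0,1)$, with constants that depend only on $\alpha$ and $\delta$.*

For bounded ratios, (3) can be solved explicitly.

**Corollary 1.** *For every shift,*
$$\varepsilon_*\le\min\left\{\sqrt{\frac{\mathbb E[w^2]}N},\ \ 2\max\Big\{\frac1{\sqrt k},\frac{\mathbb E[w^{4/3}]^{3/4}}{n^{1/4}}\Big\}\right\}.\tag{6}$$
*If $\mathbb E[w^2]\le\bar W$, in particular if $w\le\bar W$, then $\varepsilon_*\le2n_{\rm eff}^{-1/2}$, where*
$$n_{\rm eff}=\max\left\{1,\ \frac k{\bar W},\ \frac n{K\bar W},\ \min\Big\{k,\sqrt{\frac n{\bar W}}\Big\}\right\}.\tag{7}$$
*If $w$ takes values in $\{0,\bar W\}$, then $\varepsilon_*=n_{\rm eff}^{-1/2}$.*

For comparison, let $\varepsilon_{\rm u}$ solve $\varepsilon=\mathbb E'[\min\{1,w/(k\varepsilon)\}]$. The next statement is a two-point bound of the kind used in [7], [8].

**Proposition 1.** *Consider schemes, such as W-CRC, that split uniformly and use the training set only through $Q(\theta|\mathcal D_{\rm tr})$. For these schemes, Theorem 1(b) and (c) hold with $\varepsilon_{\rm u}$ in place of $\varepsilon_*$.*

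The gain over a uniform split persists when the benchmark is trained on exactly i.i.d. data.

**Corollary 2.** *We have $c\,\varepsilon_*\le\mathcal E_0\le111\,\varepsilon_*^{2/3}/\alpha$. For $K=\infty$ and fixed $\alpha$, along any sequence of shifts and sample sizes,*
$$\mathcal E_0\to0\iff k\to\infty\ \text{ and }\ w(X)/n\to0\text{ in }P'\text{-probability}.$$
*The schemes of Proposition 1 require $w(X)/k\to0$ in $P'$-probability.*

### D. Discussion

- **A stronger shift need not require more calibration data.** Take $K=\infty$ and a small target excess $\varepsilon$. By (7), and up to constants, the worst-case requirement is $k\asymp\bar W/\varepsilon^2$ when $\bar W/\varepsilon^2\lesssim n\ll\bar W/\varepsilon^4$. In this regime the advice of [1] applies to every method. Once $n\gtrsim\bar W/\varepsilon^4$, the requirement drops to $k\asymp1/\varepsilon^2$, its value without a shift.

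- **For a vanishing excess, the shift constrains only the total sample size.** The condition on $w(X)/n$ in Corollary 2 is of the type needed for importance sampling with all $n$ points [21]. When it holds, the calibration set may grow arbitrarily slowly.

- **Generalization can replace calibration data.** The information budget enters only through $N$. Thus $n$ reused points are worth $n/K$ uniformly held-out points, and in the worst case no more. Without a shift, $\varepsilon_*=\min\{k^{-1/2},\sqrt{K/n}\}$.

- **A second divergence appears.** The moments in (6) correspond to Rényi divergences of orders $2$ and $4/3$. The latter arises from marking points with probability growing as $w^{2/3}$.

- **Scope.** The theorem is a worst-case statement, and its constants are not optimized. The hard task depends on the sample sizes and on the shift. Smooth, regular problems can have a smaller mean excess [6]. The loss in part (b) is built for the proof, so for the miscoverage loss we claim only part (c).

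## IV. Examples

Consider a variant of the localization problem of [1], in which the activation pattern is part of the input. During data collection, each of $d$ base stations is switched off with probability $1/2$, independently of everything else. At test time, all $d$ are off. Then $w\in\{0,2^d\}$. For $d=6$, $n=2^{20}$ and $K=\infty$, (7) gives
$$n_{\rm eff}=\max\{k/64,\ \min\{k,128\}\}.$$
The first $128$ withheld points count in full, whereas a uniform split needs $8192$ points to reach the same effective size. These are values of the rate formula and do not include the constants of Theorem 1.

For heavy-tailed ratios, the exponent itself improves. Suppose that $P'[w(X)>t]\asymp t^{-1/2}$ for large $t$. Then $\mathbb E'[\min\{1,w/t\}]\asymp t^{-1/2}$, so $\varepsilon_{\rm u}\asymp k^{-1/3}$. Since $\mathbb E[w^{4/3}]=\mathbb E'[w^{1/3}]$ is finite, (6) gives $\varepsilon_*=O(k^{-1/2})$ for $k\le\sqrt n$. The shift-free rate is attained although the $\chi^2$-divergence is infinite.

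## V. Conclusion

We have characterized, for every known covariate shift, the worst-case loss of informativeness incurred in making a learner reliable. One equation describes how calibration data, generalization and the shift interact, and a single model fit on a tilted split attains it. Two questions remain open. One is the exact order of $\mathcal E_0$, which lies between $\varepsilon_*$ and $\varepsilon_*^{2/3}$. The other is the signed excess for the miscoverage loss.

## Appendix

Throughout, let $r=wa/\varepsilon_*$. By (3), $\mathbb E[r]=1$.

### A. Proof of Theorem 1(a)

We first record a standard maximal inequality.

**Lemma 1.** *Let $Z_1,\dots,Z_j$ be i.i.d. and let $g\ge0$ be integrable. Let $f_\lambda$, for rational $\lambda\in[0,1]$, be $[0,1]$-valued functions that are all non-increasing, or all non-decreasing, in $\lambda$. Define*
$$D=\sup_\lambda\Big|\frac1j\sum_i(gf_\lambda)(Z_i)-\mathbb E[gf_\lambda]\Big|.$$
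*For independent uniform signs $e_i$ and any convex non-decreasing $\Phi\ge0$,*
$$\mathbb E[\Phi(D)]\le2\,\mathbb E\Big[\Phi\Big(\frac2j\Big|\sum_ie_ig(Z_i)\Big|\Big)\Big].$$
*In particular, $\mathbb E[D]\le4\sqrt{\mathbb E[g^2]/j}$.*

*Proof.* Symmetrization [22] bounds the left side by $\mathbb E[\Phi(\frac2j\sup_\lambda|\sum_ie_i(gf_\lambda)(Z_i)|)]$. By Jensen's inequality, this can only increase if $f_\lambda(Z_i)$ is replaced by $\mathbb 1\{U_i<f_\lambda(Z_i)\}$, with $U_i$ independent and uniform on $[0,1]$.

Given all $Z_i$ and $U_i$, the index sets $\{i:U_i<f_\lambda(Z_i)\}$ are nested. The supremum is therefore at most the largest absolute partial sum of the variables $e_ig(Z_i)$, taken in a fixed order. For partial sums $S_l$ of independent symmetric variables, Lévy's inequality [22] states that $\Pr[\max_l|S_l|>t]\le2\Pr[|S_j|>t]$. This proves the first claim. The second follows with $\Phi(t)=t$ and the Cauchy–Schwarz inequality. ∎

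*1) Faithfulness.* On $\mathcal X_2$ we have $h=w/(\varepsilon_*a)=r/a^2$, together with $a^2\ge1/k$ and $w/\varepsilon_*\le na^3$. It follows that
$$h\le kr,\qquad h\le na^2\le n,\qquad h^2\le nr.$$
Hence $\pi\le1/2$, $n\pi_0\le\delta k/2$ and $\operatorname{Var}(\pi)\le\delta^2/(16n)$.

Given the marks, the points are independent. Marked points have law $P^1=\pi P/\pi_0$, and unmarked points have law $P^0=(1-\pi)P/(1-\pi_0)$. If $J\le k$, the training set has conditional law $(P^0)^{\otimes m}$. Markov's inequality gives $\Pr[J>k]\le\delta/2$. Moreover,
$${\rm KL}(P^0\|P)\le\chi^2(P^0\|P)=\frac{\operatorname{Var}(\pi)}{(1-\pi_0)^2}\le\frac{\delta^2}{4n}.$$
By Pinsker's inequality, $(P^0)^{\otimes m}$ is within total variation distance $\delta/\sqrt8$ of $P^{\otimes m}$. The scheme is therefore $\delta$-faithful.

*2) Estimation error.* With suprema over rational $\lambda$, let
$$D=\sup_\lambda|\hat{\mathcal L}(\lambda)-\mathcal L_Q(\lambda)|,\qquad D'=\sup_\lambda|\hat\Lambda(\lambda)-\Lambda_Q(\lambda)|.$$
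Both integrands are monotone in $\lambda$ and lie in $[0,1]$, so the same argument applies to $D$ and $D'$. We bound the contributions of the three regions.

The region $\mathcal X_0$ contributes at most $P'_X(\mathcal X_0)\le\mathbb E'[a]=\varepsilon_*$.

On $\mathcal X_{\rm ho}$ we have $w\le\varepsilon_*a(k+h)$. The weight $g=\pi_0w\mathbb 1_{\mathcal X_{\rm ho}}/\pi$ thus satisfies
$$\mathbb E_{P^1}[gf]=\mathbb E'[f\mathbb 1_{\mathcal X_{\rm ho}}],\qquad \mathbb E_{P^1}[g^2]=\frac{4n\pi_0}\delta\,\mathbb E\Big[\frac{w^2\mathbb 1_{\mathcal X_{\rm ho}}}{k+h}\Big]\le\frac{4n\pi_0\varepsilon_*^2}\delta.$$
Given the marks and $\mathcal D_{\rm tr}$, the calibration points are i.i.d. from $P^1$. Let $J'=\max\{1,\min\{J,k\}\}$. Lemma 1 bounds the conditional mean error by $4\sqrt{\mathbb E_{P^1}[g^2]/J'}$. This also holds for $J=0$, when the error is at most $\mathbb E_{P^1}[g]$. Since $J$ is binomial and $n\pi_0\le k$,
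$$\mathbb E[1/J']\le\mathbb E[2/(J+1)]+1/k\le3/(n\pi_0).$$
By Jensen's inequality, this region contributes at most $4\sqrt{12/\delta}\,\varepsilon_*\le14\varepsilon_*/\sqrt\delta$ on average.

The region $\mathcal X_{\rm re}$ is used only if $N=n/K$. The weight $g=w\mathbb 1_{\mathcal X_{\rm re}}$ satisfies $g\le N\varepsilon_*$ and $\mathbb E[g^2]\le N\varepsilon_*\mathbb E[wa]=N\varepsilon_*^2$. Let $D_\theta$ be the uniform error of the first term of (4) for a fixed model $\theta$. With $t=K/(2\varepsilon_*)$, Lemma 1 and the bound $\cosh u\le1+u^2$ on $[0,1]$ give
$$\mathbb E[e^{tD_\theta}]\le4\Big(\mathbb E\Big[\cosh\frac g{N\varepsilon_*}\Big]\Big)^n\le4(1+1/N)^n\le4e^K.$$
For the trained model, data processing gives $I(\theta;\mathcal D)\le K$. The Donsker–Varadhan inequality, applied to the joint law of $(\theta,\mathcal D)$ and the product of its marginals, yields $t\,\mathbb E[D_\theta]\le2K+\log4$. Thus $\mathbb E[D_\theta]\le7\varepsilon_*$. By convexity, the same bound holds for the $Q$-averaged integrand.

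Adding the three contributions gives $\mathbb E[D]\le\tau$ and $\mathbb E[D']\le\tau$.

*3) Risk and inefficiency.* Both claims are immediate if $\tau\ge\alpha$. Otherwise, (5) is feasible with $p=1$, and it implies $\mathcal L(\hat\Gamma)\le\alpha-\tau+D$. Taking expectations proves reliability.

The function $\Lambda_Q$ is right-continuous and $\mathcal L_Q$ is non-increasing. Hence the infimum defining $\Lambda^*$ can be restricted to rational thresholds. If $\lambda'$ is rational and $\mathcal L_Q(\lambda')\le\alpha$, then $(\lambda',p')$ satisfies (5) for every rational $p'\in[0,1]$ with $p'\ge\min\{1,(D+\tau)/\alpha\}$. Consequently,
$$\Lambda(\hat\Gamma)\le\hat\Lambda(\lambda)+p+D'\le\Lambda^*(\mathcal D_{\rm tr})+2D'+\frac{D+\tau}\alpha+\tau.$$
The terms added to $\Lambda^*$ are non-negative and have total mean at most $5\tau/\alpha$. ∎

### B. An Advantage That Can Be Learned but Not Verified

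The converse rests on a problem in which the learner almost always finds a good model from $m$ points. Yet no test on all $n$ points can establish, with a very small false alarm probability, that a good model exists.

Let $\xi(u)=1$ for $u\le1/2$, and $\xi(u)=-1$ otherwise.

**Lemma 2.** *For every $\zeta\in(0,1)$, there are $\gamma\in(0,0.1]$ and $\kappa\in(0,\zeta]$, depending only on $\zeta$, with the following property. Let $A=\gamma a$. There exist a unit cube $\mathcal Y$ with $M\le e^K$ distinguished coordinates $u_1,\dots,u_M$, a finitely supported prior on $P_{Y|X}$, and a deterministic learner $\hat\theta$ with values in $\{1,\dots,M\}$, such that (i)–(iii) hold. Here $\mathbb P_1$ denotes probability under the prior, and $\mathbb P_0$ denotes probability when $Y$ is uniform and independent of $X$.*

*(i) Each distribution in the prior has a set $\mathcal A$ of active indices. Given $X=x$, the coordinate $u_i$ has density $1+A(x)\xi(u_i)\mathbb 1\{i\in\mathcal A\}$.*

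*(ii) $\mathbb P_1[\hat\theta(Z_1,\dots,Z_m)\in\mathcal A]\ge1-\zeta$.*

*(iii) If an event $E$ is determined by $\mathcal D$ and independent randomness, then $\mathbb P_0[E]\le\kappa$ implies $\mathbb P_1[E]\le\zeta$.*

*Proof.* In this proof, $c$ and $C$ denote positive absolute constants. The constants $H\ge e$ and $\gamma$ are chosen in Step 5. Let
$$V=\gamma^2\max\{a^2,1/k\},\qquad\sigma^2=m\,\mathbb E[A^2].$$
By (2), $Na^2\le r$ everywhere, and $na^4\le r$ wherever $a^2>1/k$. Therefore
$$k\,\mathbb E[A^2]\le\gamma^2,\qquad\sigma^2\le\gamma^2K,\qquad k\,\mathbb E[V]\le2\gamma^2,\qquad n\operatorname{Var}(V)\le\gamma^4.\tag{8}$$

If $\sigma<\log H$, take $M=1$, $\mathcal Y=[0,1]$ and $\mathcal A=\{1\}$. Then (ii) is trivial. The likelihood ratio of $\mathcal D$ has second moment $(1+\mathbb E[A^2])^n\le e^{(\log H)^2+1}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality gives (iii) for $\kappa\le\zeta^2e^{-(\log H)^2-1}$. From now on, assume $\sigma\ge\log H\ge1$.

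*1) A tilted law.* Given $x$, let the *tilted* law of a sign $\xi$ assign to $\pm1$ the probabilities $\frac12(1\pm A)^{3/2}e^{-\psi}$, where $\psi=\psi(x)$ normalizes them. Let $\mu(x)$ and $\omega(x)$ be the tilted mean and variance of $\log(1+A\xi)$. With $\beta=\operatorname{artanh}A$ and $\vartheta=\tanh(3\beta/2)$,
$$\mu=\tfrac12\log(1-A^2)+\beta\vartheta,\qquad\omega=\beta^2(1-\vartheta^2).$$
For $A\le0.1$, we have $A\le\beta\le1.01A$ and $1.45A\le\vartheta\le1.52A$. It follows that
$$0\le\psi\le A^2,\qquad\tfrac32\mu-\psi\ge A^2,\qquad0\le\mu\le2A^2,\qquad0.9A^2\le\omega\le1.1A^2.\tag{9}$$
The bounds on $\psi$ follow from Jensen's inequality. The quantity $\frac32\mu-\psi$ is the KL divergence of the tilted law from the uniform law, so it is at least $\vartheta^2/2$ by Pinsker's inequality.

*2) Construction.* For a function $f$ of the input, write $\bar f=m\,\mathbb E[f]$ and $f_j=\sum_{l\le j}f(X_l)$. Let $b=2(V-\psi)\ge0$, and define
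$$G=\lceil e^{\bar b-2\sigma}\rceil,\quad\rho=e^{-\bar\mu},\quad F=\tfrac32\bar\mu+\tfrac12\log G-\bar V,\quad M=\lceil H\sigma e^F\rceil.$$
We have $\bar b-2\sigma\le\log G\le\bar b$ and $F=(\frac32\bar\mu-\bar\psi)+\frac12(\log G-\bar b)$. By (9), $0\le\sigma^2-\sigma\le F\le3\sigma^2$. Hence
$$H\sigma\le Me^{-F}\le2H\sigma,\qquad\log M\le5\sigma^2\le K.\tag{10}$$

A label consists of $M$ blocks $(u_i,v_{i,1},\dots,v_{i,G})\in[0,1]^{1+G}$. The prior makes each block active independently with probability $\rho$. Each active block also receives an independent uniform index $g_i\in\{1,\dots,G\}$. Given these parameters and $X=x$, all coordinates are independent and uniform, with two exceptions in every active block:

- $u_i$ has density $1+A(x)\xi(u_i)$;
- $v_{i,g_i}$ is uniform on $[0,e^{-b(x)}]$.

This gives (i). The auxiliary coordinates ensure that the difficulty of the problem depends on the inputs essentially only through $V_j$, which barely fluctuates.

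Given the inputs, the blocks are i.i.d. under both $\mathbb P_0$ and $\mathbb P_1$. Consider one block on the first $j$ points. Let $\xi_l$ be its sign at point $l$. Let $U$ count its auxiliary coordinates that are at most $e^{-b(X_l)}$ at every point $l\le j$. The likelihood ratio of an active block to an inactive one is
$$L=e^S\,U/\nu,\qquad S=\sum_{l\le j}\log(1+A(X_l)\xi_l),\qquad\nu=Ge^{-b_j}.$$
Set $T=\rho L$. The learner returns the block with the largest $L$ for $j=m$, breaking ties by index.

*3) Typical inputs.* Fix $j\in\{m,n\}$. Call the inputs *typical* if $|V_j-\bar V|\le1/4$ and $|f_j-\bar f|\le\sigma/4$ for each $f\in\{\psi,\mu,A^2\}$. By (8) and (9),
$$\mathbb E[(V_j-\bar V)^2]\le5\gamma^4,$$
$$\mathbb E[(f_j-\bar f)^2]\le n\mathbb E[f^2]+(k\mathbb E[f])^2\le4\gamma^2(\sigma^2+\gamma^2)+4\gamma^4\le5\gamma^2\sigma^2.$$
By Markov's inequality, the inputs are atypical with probability at most $250\gamma^2$.

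Condition on typical inputs. Then $|b_j-\bar b|\le\sigma$, and so
$$e^{-3\sigma}\le\nu\le1.\tag{11}$$
The upper bound is immediate if $G=1$. If $G>1$, it follows from $\nu\le2e^{-\sigma}$.

Under the product tilted law $\tilde{\mathbb P}$, the sum $S$ has mean $\mu_j$ and variance $\omega_j\in[\sigma^2/2,2\sigma^2]$. Its centered summands are bounded by $3\gamma$. The Berry–Esseen theorem for independent summands [23] bounds the uniform error of the Gaussian approximation to the distribution function by $C\omega_j^{-3/2}$ times the sum of the third absolute central moments. This is at most $C\gamma/\sigma$. For $\gamma$ below an absolute constant, every interval $I$ of length one therefore satisfies
$$\tilde{\mathbb P}[S\in I]\le\frac C\sigma,\qquad\text{and}\qquad\tilde{\mathbb P}[S\in I]\ge\frac c\sigma\ \text{ if }I\subseteq[\mu_j-4\sigma,\mu_j+4\sigma].\tag{12}$$

*4) The tail of $T$.* We keep conditioning on typical inputs. Under $\mathbb P_0$, the count $U$ is binomial with parameters $(G,\nu/G)$ and is independent of $S$. By (11),
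$$\mathbb E_0[U^{3/2}]\le\mathbb E_0[U^2]\le2\nu,\qquad\mathbb P_0[U=1]\ge\nu/e.$$
Given $U\ge1$, the event $\log T\in[z,z+1)$ is the event $S\in[z',z'+1)$, where $z'=z+\bar\mu+\log\nu-\log U$. By a change of measure, its probability is, up to a factor in $[e^{-3/2},1]$,
$$e^{\psi_j-3z'/2}\,\tilde{\mathbb P}[z'\le S<z'+1]=e^{-3z/2}\,\frac{U^{3/2}}\nu\,e^{V_j-\bar V-F}\,\tilde{\mathbb P}[z'\le S<z'+1].$$
The equality uses $\psi_j+b_j/2=V_j$. If $U=1$ and $0\le z\le\sigma$, the interval lies within $4\sigma$ of $\mu_j$ by (11). Averaging over $U$ and using (10) and (12), we obtain
$$M\,\mathbb P_0[z\le\log T<z+1]\le CHe^{-3z/2}\quad\text{for all real }z,$$
$$M\,\mathbb P_0[z\le\log T<z+1]\ge cHe^{-3z/2}\quad\text{for }0\le z\le\sigma.$$
Summing the upper bound over unit intervals gives, for every $t>0$,
$$M\mathbb P_0[T\ge t]\le\frac{CH}{t^{3/2}},\qquad M\mathbb E_0[T;T\ge t]\le\frac{CH}{\sqrt t},\qquad M\mathbb E_0[T^2;T<t]\le CH\sqrt t.\tag{13}$$
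The lower bound at $z=\log H$ gives
$$M\,\mathbb E_0[T;T\ge H]\ge c\sqrt H.\tag{14}$$

*5) Learning succeeds.* Under $\mathbb P_1$, a block is active with $T\ge t$ with probability $\mathbb E_0[T;T\ge t]$. It is inactive with $T\ge t$ with probability at most $\mathbb P_0[T\ge t]$.

Take $j=m$. The learner succeeds if some active block has $T\ge H$ and no inactive block does. By (13), (14) and independence of the blocks, its unconditional failure probability is at most
$$e^{-c\sqrt H}+C/\sqrt H+250\gamma^2.$$
Choose $H$ large and $\gamma$ small so that (12) holds and each term is at most $\zeta/3$. This proves (ii).

*6) Verification fails.* Take $j=n$, and let $T_i$ be the value of $T$ for block $i$. The likelihood ratio of $\mathcal D$ is $\prod_i(1-\rho+T_i)$. Condition on typical inputs. For $t\ge1$, (13) gives $\mathbb P_1[\max_iT_i\ge t]\le2CH/\sqrt t$. Fix $t$, depending only on $\zeta$, so that this is at most $\zeta/3$. Since $\mathbb E_0[T]=\rho$,
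$$\mathbb E_0\Big[\prod_i(1-\rho+T_i)^2;\ \max_iT_i<t\Big]\le\big(1-\rho^2+\mathbb E_0[T^2;T<t]\big)^M\le e^{CH\sqrt t}.$$
The inputs have the same law under $\mathbb P_0$ and $\mathbb P_1$. Removing the conditioning and applying the Cauchy–Schwarz inequality gives
$$\mathbb P_1[E]\le\frac{2\zeta}3+\sqrt{e^{CH\sqrt t}\,\mathbb P_0[E]}.$$
This proves (iii) for $\kappa\le(\zeta/3)^2e^{-CH\sqrt t}$. ∎

### C. Proof of Theorem 1(b) and (c)

Apply Lemma 2 with $\zeta=(1-\delta)/4$. Equip $\mathcal Y$ with Lebesgue measure, and give model $i$ the score $R_i(x,y)=u_i$. Its set $\{u_i\le\lambda\}$ has size $\lambda$. Assumption 2 holds because $M\le e^K$. By (3), $\mathbb E'[A]=\gamma\varepsilon_*$. For any $\delta$-faithful scheme, (ii) gives
$$\mathbb P_1[\hat\theta(\mathcal D_{\rm tr})\in\mathcal A]\ge1-\zeta-\delta=3\zeta.\tag{15}$$

*1) Part (c).* Use the miscoverage loss, and let $\Delta=\gamma\varepsilon_*\min\{\alpha,1-\alpha\}/2$. Let $\mathcal R$ be the largest value of $\mathbb E[(\Lambda(\hat\Gamma)-\Lambda^*)_+]$ over the uniform distribution and the support of the prior. Define
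$$E=\{\Lambda(\hat\Gamma)\le1-\alpha-\Delta/2\}.$$

Under $\mathbb P_0$, every predictor has risk $1-\Lambda$, and $\Lambda^*=1-\alpha$. Reliability gives $\mathbb E_0[\Lambda(\hat\Gamma)]\ge1-\alpha$, so
$$\mathbb E_0[(1-\alpha-\Lambda(\hat\Gamma))_+]\le\mathbb E_0[(\Lambda(\hat\Gamma)-1+\alpha)_+]\le\mathcal R.$$
Hence $\mathbb P_0[E]\le2\mathcal R/\Delta$.

An active model has coverage $\lambda+\gamma\varepsilon_*\min\{\lambda,1-\lambda\}$, which is at least $1-\alpha$ at $\lambda=1-\alpha-\Delta$. On the event in (15), we thus have $\Lambda^*\le1-\alpha-\Delta$. Markov's inequality gives $\mathbb P_1[E]\ge3\zeta-2\mathcal R/\Delta$.

If $2\mathcal R/\Delta\le\kappa$, then $\mathbb P_0[E]\le\kappa$ and $\mathbb P_1[E]\ge2\zeta$, contradicting (iii). Therefore $\mathcal R>\kappa\Delta/2$.

*2) Part (b).* We build a loss under which a scheme gains almost nothing by moving risk between data sets. Now set
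$$s=\frac{\zeta(1-\alpha)}8,\qquad\eta=\frac{\alpha s}2,\qquad\Delta=\eta\gamma\varepsilon_*,\qquad s_1=s+\frac\Delta4.$$
For $B\subseteq\mathcal Y$, let $t_i(B)$ be the largest $t\in[0,1]$ with $|\{u_i\le t\}\setminus B|=0$. Call $i$ *present* in $B$ if $t_i(B)\ge s$. Set $\mathcal L(B,y)=0$ if $|B|=1$. Otherwise, set
$$\mathcal L(B,y)=\min_{i\text{ present}}\big\{\alpha+\Delta\,\mathbb 1\{t_i(B)<s_1\}-\eta\,\xi(u_i)\big\},$$
where an empty minimum equals $1$. This loss lies in $[0,1]$. It is non-increasing in $B$ because each $t_i$ is non-decreasing, so Assumption 1 holds.

Every model has risk at most $\alpha$ at threshold $s_1$. An active model also has risk $\alpha$ at threshold $s$. Thus, taking $\mathcal A=\emptyset$ under $\mathbb P_0$,
$$\Lambda^*(\mathcal D_{\rm tr})\le s_1-\tfrac\Delta4\,\mathbb 1\{\hat\theta(\mathcal D_{\rm tr})\in\mathcal A\}.\tag{16}$$

Call $B$ *small* if $|B|<s_1$ and some index is present. Write $\ell=\mathbb E[\mathcal L(B,Y)|X=x]$. We claim that, for each of our distributions and each $q\in[\zeta/4,1/2]$,
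$$|B|+q(\ell-\alpha)\ge s_1+(q-\tfrac14)\Delta\,\mathbb 1\{B\text{ small}\}-q\eta A(x)\,\mathbb 1\{\mathcal A\ne\emptyset\}.\tag{17}$$
There are four cases. In the first three, $B$ is not small.

- If $|B|=1$, the left side is at least $1/2\ge s_1$.
- If no index is present, it is at least $q(1-\alpha)\ge2s\ge s_1$.
- If $|B|<1$ and at least two indices are present, then $|B|\ge2s-s^2\ge3s/2$ and $\ell\ge\alpha-\eta$. The left side is at least $5s/4\ge s_1$.
- If exactly one index $i$ is present, then $\ell\ge\alpha+\Delta\mathbb 1\{t_i(B)<s_1\}-\eta A(x)\mathbb 1\{\mathcal A\ne\emptyset\}$. Either $|B|\ge s_1$, or $B$ is small and $s\le t_i(B)\le|B|<s_1$. Both alternatives give (17).

Let $E$ be the event that $\hat\Gamma(X)$ is small at the test input. The test input and the randomization of the scheme are independent of the data and of the prior, so (iii) applies to $E$. We average (17) with $B=\hat\Gamma(X)$ and use reliability to drop the term $q(\ell-\alpha)$.

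Under $\mathbb P_0$, the choice $q=1/2$ and (16) give
$$\mathbb E_0[\Lambda(\hat\Gamma)-\Lambda^*]\ge\tfrac\Delta4\,\mathbb P_0[E].$$
If $\mathbb P_0[E]>\kappa$, the excess is at least $\kappa\Delta/4$, as required.

Otherwise, $\mathbb P_1[E]\le\zeta$. Under $\mathbb P_1$, the choice $q=\zeta/4$ then gives
$$\mathbb E_1[\Lambda(\hat\Gamma)]\ge s_1-\tfrac\Delta4\,\mathbb P_1[E]-\tfrac\zeta4\Delta\ge s_1-\tfrac12\zeta\Delta.$$
By (15) and (16), $\mathbb E_1[\Lambda^*]\le s_1-\frac34\zeta\Delta$. Hence some distribution in the prior has excess at least $\zeta\Delta/4\ge\kappa\Delta/4$. The ratio $\kappa\Delta/\varepsilon_*$ depends only on $\alpha$ and $\delta$. ∎

### D. Proofs of Proposition 1 and the Corollaries

*1) Proposition 1.* Take $M=1$, $\mathcal Y=[0,1]$, $\mathcal A=\{1\}$, $\gamma=0.1$ and $A=\gamma\min\{1,w/(k\varepsilon_{\rm u})\}$. Then $\mathbb E'[A]=\gamma\varepsilon_{\rm u}$ and $k\mathbb E[A^2]\le\gamma^2$. The learner is constant, so $\hat\Gamma$ depends on the data only through $k$ i.i.d. points. Their likelihood ratio has second moment at most $e$. Thus (i) and (ii) of Lemma 2 hold, and (iii) holds with $\kappa=\zeta^2/e$ for the events used in Appendix C. That appendix now applies with $\varepsilon_{\rm u}$ in place of $\varepsilon_*$. ∎

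*2) Corollary 1.* The second entry of (2) gives $\varepsilon_*\le\mathbb E[w^2]/(N\varepsilon_*)$. The third gives
$$\varepsilon_*\le k^{-1/2}+\mathbb E[w^{4/3}]\,(n\varepsilon_*)^{-1/3}.$$
If $\varepsilon_*>2k^{-1/2}$, this implies $\varepsilon_*^{4/3}\le2\,\mathbb E[w^{4/3}]\,n^{-1/3}$, which proves (6). Jensen's inequality gives $\mathbb E[w^{4/3}]^3=\mathbb E'[w^{1/3}]^3\le\mathbb E[w^2]$. Together with $\varepsilon_*\le1$, this yields $\varepsilon_*\le2n_{\rm eff}^{-1/2}$.

If $w\in\{0,\bar W\}$, then $w=\bar W$ almost surely under $P'$. The fixed point of a minimum or maximum of continuous non-increasing functions is the minimum or maximum of their fixed points. Hence
$$\varepsilon_*=\min\Big\{1,\sqrt{\bar W/N},\max\{k^{-1/2},(\bar W/n)^{1/4}\}\Big\}=n_{\rm eff}^{-1/2}.\qquad∎$$

*3) Corollary 2.* The lower bound is Theorem 1(b) with $\delta=0$. For the upper bound, output the predictor of the tilted split with $\delta=\varepsilon_*^{2/3}$, but designate the first $m$ points as the training set of the benchmark. This scheme is $0$-faithful. Since $\Lambda^*\in[0,1]$, the mean benchmark changes by at most $\delta$. The excess is therefore at most
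$$\delta+\frac{110\,\varepsilon_*}{\alpha\sqrt\delta}\le\frac{111\,\varepsilon_*^{2/3}}\alpha.$$

Now let $K=\infty$. If $k\to\infty$ and $w/n\to0$ in $P'$-probability, then $\mathbb E'[a_\varepsilon]\to0$ for every fixed $\varepsilon>0$, so $\varepsilon_*\to0$.

Conversely, (2) gives $\varepsilon_*\ge\mathbb E'[\min\{1,w/n\}]$. Since $P'[w\ge1/2]\ge1/2$, it also gives $\varepsilon_*\ge\frac12\min\{1/(2k\varepsilon_*),k^{-1/2}\}$, and hence $\varepsilon_*\ge1/(2\sqrt k)$. Both conditions are therefore necessary.

The last claim follows from Proposition 1 and $\varepsilon_{\rm u}\ge\mathbb E'[\min\{1,w/k\}]$. ∎
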